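# Learning Thin Junction Trees via Layered Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction trees of low treewidth support exact inference, but good ones are hard to find. Under the Bethe approximation, learning such a tree amounts to removing a lightest set of edges from a weighted graph so that the treewidth drops to $k$. The graph cut method of Shahaf, Chechetka and Guestrin has a guarantee for each single cut, but none for the tree it returns. The best known bound on the total loss that does not grow with $k$ is $O(\log n\log\log n)$ times the optimum.

In this paper we reduce this factor to $O((\log\log n)^3)$, for all nonnegative weights and every $k$, without exceeding treewidth $k$. The algorithm is randomized and runs in time $2^{(k\log n)^{O(1)}}$, which is quasi-polynomial whenever $k$ is polylogarithmic. In subexponential time it achieves a constant factor independent of $k$. The main tool is a rounding procedure that makes $D$ nested layers of cuts while losing a factor of only $O(\log^3 D)$.

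## 1 Introduction

Exact inference in a graphical model takes time exponential in the treewidth. It is therefore natural to fix a bound $k$ and look for the best model of treewidth at most $k$. For $n$ discrete variables with bounded domains, inference stays polynomial up to $k=O(\log n)$, so we want learning guarantees that remain meaningful when $k$ grows.

Shahaf et al. [2009] turned this task into an edge removal problem and attacked it by recursive graph cuts. Their Proposition 4.3 concerns one cut: in expectation, its weight is at most that of the best cut, and its separator has at most $k$ vertices. Their Proposition 5.4 states that the recursion ends with a valid junction tree. Neither compares the total removed weight with the optimum.

Such a comparison faces a basic obstacle. A balanced recursion has about $\log n$ levels, and every level may be charged to the same edges of the optimal solution. The factor $O(\log n\log\log n)$ of Bansal et al. [2017] reflects this.

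We avoid the obstacle by cutting the *middle* level first. We then divide the fractional cost of each edge between the levels above and the levels below, with almost nothing counted twice. An edge is thus charged once per halving of the set of levels, and there are only $O(\log\log n)$ halvings.

Our contributions are:

- A reduction from treewidth to a problem in which every vertex has a prescribed layer.
- A linear program for the layered problem, and a rounding whose loss is polylogarithmic in the number of layers.
- An $O((\log\log n)^3)$-approximation for the whole junction tree, and a tradeoff that reaches a constant factor in subexponential time.

## 2 Learning Junction Trees by Edge Removal

**Definition 2.1 (Junction tree).** *A junction tree (JT) of a graph $G=(V,E)$ is a tree whose nodes are subsets of $V$, called cliques, such that both ends of every edge share a clique, and the cliques containing any given vertex form a nonempty subtree. It is a $k$-JT if no clique has more than $k+1$ vertices.*

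A graph has treewidth at most $k$ exactly when it has a $k$-JT. Suppose that each pair of variables is weighted by its mutual information. Then removing an edge raises the Bethe entropy of the network by the weight of that edge (Shahaf et al. [2009], Claim 3.2). This leads to the problem in their Definition 3.3.

**Definition 2.2 (Edge removal problem).**
*Input: a graph $G=(V,E)$ on $n$ vertices, nonnegative rational edge weights $w$, and an integer $k\ge1$.*
*Goal: find $F\subseteq E$ of minimum weight $w(F)$ such that $G-F$ has a $k$-JT.*

We write $\mathrm{OPT}$ for this minimum. After discarding edges of weight zero and scaling, the weights are positive integers. Running times omit a factor polynomial in the length of the input.

**Theorem 2.3.** *There is a randomized algorithm that, given an instance and an integer $\beta\ge2$, returns $F\subseteq E$ and a $k$-JT of $G-F$ with*
$$\mathbb E[w(F)]\le O\big(\log^3(2+\log_\beta n)\big)\cdot \mathrm{OPT}.$$
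*Its expected running time is $2^{(\beta k\log n)^{O(1)}}$. All hidden constants are absolute.*

Taking $\beta=2$ gives the factor $O((\log\log n)^3)$ in time $2^{(k\log n)^{O(1)}}$. Taking $\beta=\lceil n^\varepsilon\rceil$, for a fixed $\varepsilon\in(0,1/2]$, gives the factor $O(\log^3(1/\varepsilon))$ in time $2^{(kn^\varepsilon)^{O(1)}}$.

Some superpolynomial dependence on $k$ is to be expected. An algorithm with any finite factor recognizes the case $\mathrm{OPT}=0$, which is NP-hard (Arnborg et al. [1987]).

## 3 Arranging the Vertices in Layers

We first replace the treewidth constraint by one that involves no choice of separators.

**Definition 3.1 (Layering, thin set).** *A layering is a partition of $V$ into possibly empty sets $V_1,\dots,V_D$. Put $V_{\ge j}=V\setminus(V_1\cup\dots\cup V_{j-1})$. A set $F\subseteq E$ is $t$-thin if, for every $j$, each component of $(G-F)[V_{\ge j}]$ has at most $t$ vertices in $V_j$.*

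**Claim 3.2.** *If $F$ is $t$-thin, a JT of $G-F$ with cliques of size at most $tD$ can be found in polynomial time.*

*Proof.* Create a node $(j,C)$ for each component $C$ of $(G-F)[V_{\ge j}]$. For $j>1$, its parent is the node $(j-1,C')$ with $C\subseteq C'$. Its clique is the union of $C'\cap V_{j'}$ over its ancestors $(j',C')$, itself included.

A vertex $v\in C\cap V_j$ occurs exactly in the subtree of $(j,C)$. If $uv\in E\setminus F$ and $u\in V_i$ with $i\le j$, then $u$ lies in the level-$i$ ancestor of $(j,C)$. So the clique of $(j,C)$ contains both $u$ and $v$. Finally, connect the roots by an arbitrary tree. ∎

We use the following standard fact, a weighted form of Lemma 10 of Gupta et al. [2019].

**Claim 3.3.** *Given a $k$-JT of a graph $H$, vertex weights $\mu\ge0$ and $\lambda>0$, one can find in polynomial time a set $S$ with $|S|\le(k+1)\mu(V(H))/\lambda$ such that every component of $H-S$ has weight at most $\lambda$.*

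*Proof.* Root the JT. While the remaining vertices weigh more than $\lambda$, take a lowest node whose subtree contains remaining vertices of total weight above $\lambda$. Add its clique to $S$, and delete all vertices of that subtree. Every component split off in this way lies in the subtree of one child, so it weighs at most $\lambda$. Each round deletes weight more than $\lambda$ and adds at most $k+1$ vertices to $S$. ∎

Any feasible solution, even a poor one, now gives a layering that nearly fits the unknown optimum.

**Proposition 3.4.** *Let $\beta^D>3n$ and $t\ge(k+1)\beta$. Given a nonempty $F_0\subseteq E$ and a $k$-JT of $G-F_0$, one can compute in polynomial time a layering $V_1,\dots,V_D$ that has a $t$-thin set of weight at most*
$$\mathrm{OPT}+\frac{3D(k+1)^2\beta}{t}\,w(F_0).$$

*Proof.* Define
$$\mu(v)=\frac{w(F_0)}n+\sum_{e\in F_0:\,v\in e}w_e,\qquad M=\mu(V)=3w(F_0),\qquad \lambda_j=M/\beta^j.$$
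Once $V_1,\dots,V_{j-1}$ are chosen, call the components of $(G-F_0)[V_{\ge j}]$ the *$j$-cells*. We maintain that each $j$-cell has $\mu$-weight at most $\lambda_{j-1}$. This holds for $j=1$.

Apply Claim 3.3 with $\lambda=\lambda_j$ to each $j$-cell, and let $V_j$ be the union of the resulting sets. This gives the invariant for $j+1$. Each $j$-cell contains at most $(k+1)\beta\le t$ vertices of $V_j$, and $|V_j|\le(k+1)\beta^j$. Since $\lambda_D<w(F_0)/n\le\mu(v)$ for all $v$, no vertex remains after step $D$.

Let $F^*$ be an optimal solution. Apply Claim 3.3 to $G-F^*$, with $\lambda=t$ and the indicator of $V_j$ as weights. We obtain a set $Y_j$ with $|Y_j|\le(k+1)^2\beta^j/t$ such that each component of $G-F^*-Y_j$ has at most $t$ vertices in $V_j$.

Mark the $j$-cells that meet $Y_j$. Let $E_j$ consist of the edges of $F_0$ with an end in a marked $j$-cell. Then
$$w(E_j)\le |Y_j|\,\lambda_{j-1}\le (k+1)^2\beta M/t,$$
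so $F'=F^*\cup E_1\cup\dots\cup E_D$ satisfies the weight bound.

Every edge of $G[V_{\ge j}]$ leaving a marked $j$-cell belongs to $F_0$, and hence to $E_j$. Thus a component of $(G-F')[V_{\ge j}]$ either lies in a marked $j$-cell or avoids all of them. In the second case it lies in a component of $G-F^*-Y_j$. In both cases it has at most $t$ vertices in $V_j$. ∎

## 4 Finding a Low-Weight Thin Set

Fix $t$ and a layering with $D=2^h$ layers, where $h\ge1$. Set
$$K=tD,\qquad \eta=\frac1{4h},\qquad T=\eta^{-2},\qquad \kappa=\frac1{1-2\eta}\le1+4\eta .$$

### 4.1 Formulation via Labels

The recursion needs slightly more general inputs. An *instance of depth $d\le D$* is a subgraph $H$ of $G$ in which each vertex either has a *level* in $\{1,\dots,d\}$ or is *free*. Let $H_j$ be the subgraph induced by the free vertices and the vertices of level at least $j$. A set $F\subseteq E(H)$ is *thin* if, for each $j\le d$, every component of $H_j-F$ has at most $t$ vertices of level $j$. The layered graph $G$ is an instance of depth $D$ with no free vertices.

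**Definition 4.1 (Labels).** *A label of a vertex $v$ of level $j$ is a sequence $(\sigma_1,\dots,\sigma_j)$ of subsets of $V$, each of size at most $t$, with $v\in\sigma_j$. A label of a free vertex is any sequence of $d$ subsets of $V$, each of size at most $t$. Two labels agree if one is a prefix of the other.*

A $t$-thin set $F$ of $G$ defines a labeling. For $v\in V_j$ and $i\le j$, let $\sigma_i$ be the intersection of $V_i$ with the component of $v$ in $(G-F)[V_{\ge i}]$. The ends of every edge outside $F$ then have agreeing labels.

### 4.2 LP Relaxation

We relax labelings to locally consistent distributions, in the manner of Sherali and Adams [1990].

**Definition 4.2 (Local solution).** *Let $r\ge2$. A set $U\subseteq V(H)$ is $r$-admissible if it has at most $r$ non-free vertices, and its free part is empty, a single vertex, or two adjacent vertices. A local solution $P$ of order $r$ assigns to each $r$-admissible $U$ a distribution $P_U$ on labelings of $U$, such that $P_{U'}$ is the marginal of $P_U$ whenever $U'\subseteq U$. The value $x_e$ of an edge $e=uv$ is the probability under $P_{\{u,v\}}$ that the two labels disagree.*

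Minimizing $\sum_e w_ex_e$ over local solutions of order $r$ on $G$ is a linear program. By Section 4.1, its optimum is at most the weight of any $t$-thin set.

Local solutions can be conditioned. Suppose $r\ge K+2$, let $Q$ be a set of at most $K$ non-free vertices, and draw $\omega\sim P_Q$. For each $(r-K)$-admissible $U$, condition $P_{U\cup Q}$ on $Q$ being labeled by $\omega$, and take the marginal on $U$. These distributions form a local solution $P^\omega$ of order $r-K$. Its edge values satisfy
$$\mathbb E_\omega[x^\omega_e]=x_e. \tag{1}$$

### 4.3 Rounding Tools

Write $\Delta(p,q)=\sum_a\max\{0,p(a)-q(a)\}$ for the total variation distance.

**Claim 4.3 (Correlated sampling; Kleinberg and Tardos [2002]).** *Given distributions $p_v$ on a common finite set, one can sample values $a_v$ in expected polynomial time so that $a_v\sim p_v$ and $\Pr[a_u\ne a_v]\le2\Delta(p_u,p_v)$ for all $u,v$.*

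The second tool turns an almost deterministic distribution into a deterministic one, while barely stretching distances.

**Claim 4.4 (Sharpening).** *There is an efficiently computable map $\Phi$ from distributions on a finite set to distributions on the same set such that:*

1. *if $q(a)\ge1-\eta$, then $\Phi q$ is the point mass at $a$;*
2. *$(\Phi q)(b)\le\kappa\, q(b)$ for every $b$;*
3. *$\Delta(\Phi q,\Phi q')\le\kappa\,\Delta(q,q')$ for all $q,q'$.*

*Proof.* Let $s(f)=0$ for $0\le f\le\eta$, and $s(f)=\kappa(1-\eta/f)$ for $\eta\le f\le1/2$. The function $s$ is nondecreasing, $s(1/2)=1$, and $f\mapsto fs(f)$ is $\kappa$-Lipschitz.

If $\max_a q(a)\le1/2$, put $\Phi q=q$. If $q(a)=1-f\ge1/2$, multiply every other probability by $s(f)$, and give $a$ the remaining mass $1-fs(f)$. The rules coincide where they overlap.

Property 1 is immediate. Property 2 needs checking only at $a$. For $f\le\eta$ we have $1\le\kappa(1-f)$. For $f>\eta$ we have $1-fs(f)=\kappa(1-\eta-f)\le\kappa(1-f)$.

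For property 3, first suppose $q(a)=1-f$ and $q'(a)=1-f'$ with $f\le f'\le1/2$. Then
$$0\le(\Phi q)(a)-(\Phi q')(a)\le\kappa\,(q(a)-q'(a)).$$
For $b\ne a$, since $s(f)\le s(f')\le1$,
$$s(f)q(b)-s(f')q'(b)\le\max\{0,\,q(b)-q'(b)\}.$$
Summing positive parts proves property 3 on each set $\{q:q(a)\ge1/2\}$. It also holds on $\{q:\max_a q(a)\le1/2\}$. These finitely many closed convex sets cover all distributions. So the segment between any $q$ and $q'$ splits into subsegments, each inside one of them. As $\Delta$ is additive along the segment, the triangle inequality completes the proof. ∎

## 5 Recursive Procedure

Consider an instance $H$ of depth $d=2m$, with a local solution $P$ of order $r\ge K+2$. Call a vertex *upper* if it has a level at most $m$, and *lower* otherwise. In particular, free vertices are lower. The *head* of a lower vertex's label consists of its first $m$ entries, and the *tail* is the rest.

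Let $p_v$ and $p^\omega_v$ be the distributions of the head of $v$ under $P$ and $P^\omega$. Agreeing labels of lower vertices have equal heads. Hence, for an edge $e=uv$ between lower vertices,
$$\Delta(p_u,p_v)\le x_e,\qquad \Delta(p^\omega_u,p^\omega_v)\le x^\omega_e. \tag{2}$$

We could recurse once on the heads and once on the tails. But both calls might receive the full value $x_e$, and the loss would double with each halving. Instead, we cut the lower vertices into pieces with few upper neighbours, and condition on the labels of those neighbours. Where this nearly determines the heads, sharpening removes the cost from the upper call. The remaining region is cut off and given the unconditioned solution. A probing step makes it unlikely that any given vertex falls in this region, so the second copy of the solution costs little.

---

**Algorithm 1: roundLayers$(H,P)$**

*Input:* an instance of depth $d=2^i$ and a local solution of order at least $2+iK$.
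*Output:* a thin set of edges.

**0. Base case.** If $d=1$, apply correlated sampling to the distributions $P_{\{v\}}$. Return the edges whose ends receive different labels.

**1. Split.** Apply correlated sampling to the distributions $p_v$ of the lower vertices. A *piece* $C$ is a class of lower vertices that receive the same head. Its *boundary* $Q$ consists of the upper vertices that occur in some entry of that head, so $|Q|\le K$. Remove all edges between different pieces, and all edges from a piece to upper vertices outside its boundary.

**2. Probe.** For each piece $C$ with boundary $Q$, run $T$ independent trials. In one trial:

- Draw $\omega\sim P_Q$. Given $\omega$, draw two independent correlated samples $(a_v)$ and $(a'_v)$ from $(p^\omega_v)_{v\in C}$.
- Remove each edge $uv$ inside $C$ with $a_u\ne a_v$ or $a'_u\ne a'_v$.
- Remove each edge $gv$ with $g\in Q$ and $v\in C$, unless $\omega(g)$ is a prefix of both $a_v$ and $a'_v$.
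- Let the *score* of $v$ be the length of the longest common prefix of $a_v$ and $a'_v$.

Let $\tau(v)$ be the smallest of the $T$ scores of $v$. For every $\omega$ in the support of $P_Q$, let $q^\omega_v$ be the distribution of the first $\tau(v)$ entries under $p^\omega_v$, and put
$$f^\omega_v=1-\max_a q^\omega_v(a).$$
Let $H'$ be the graph left after Steps 1 and 2.

**3. Condition.** For each piece $C$, independently draw a fresh $\omega\sim P_Q$ and a uniform $\theta\in(0,\eta)$. Put $Z=\{v\in C:f^\omega_v>\theta\}$. Remove each edge $e$ of $H'[C]$ that has exactly one end in $Z$ or has $x^\omega_e\ge1/2$.

**4. Lower calls.** For each piece, recurse on the remaining graph on $Z$ using $P$, and on the remaining graph on $C\setminus Z$ using $P^\omega$, with $\omega$ from Step 3. In both calls, lower all levels by $m$ and replace labels by their tails. Skip empty instances.

**5. Upper call.** Recurse on $H'$ as an instance of depth $m$ in which all lower vertices are free, using the local solution $P^\uparrow$ of Section 5.1.

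**6.** Return all edges removed in Steps 1–3 or returned by the calls.

---

### 5.1 The Solution for the Upper Call

Probing has two effects.

**Claim 5.1.** *If an edge $uv$ of $H'$ joins two lower vertices, then they lie in the same piece and $\tau(u)=\tau(v)$. If an edge $gv$ of $H'$ joins an upper vertex $g$ to a lower vertex $v$, then $g$ is in the boundary of the piece of $v$, and the level of $g$ is at most $\tau(v)$.*

*Proof.* The statements about pieces and boundaries follow from Step 1. In the first case, $u$ and $v$ received the same two heads in every trial. In the second case, $\omega(g)$ was a common prefix of the two heads of $v$ in every trial. ∎

Truncation cannot increase $\Delta$. So (2) gives, for every edge $e=uv$ of $H'$ inside a piece,
$$|f^\omega_u-f^\omega_v|\le\Delta(q^\omega_u,q^\omega_v)\le x^\omega_e. \tag{3}$$

**Claim 5.2.** *Fix the outcome of Step 1 and a vertex $v$ in a piece with boundary $Q$. Taking the expectation over the trials and an independent $\omega\sim P_Q$, we have $\mathbb E[f^\omega_v]\le1/(T+1)\le\eta^2$.*

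*Proof.* Use $\omega$ for an imaginary extra trial. Given $\omega$ and the real trials, the extra score of $v$ is smaller than $\tau(v)$ with probability
$$1-\sum_a q^\omega_v(a)^2\ge f^\omega_v.$$
The $T+1$ scores of $v$ are independent and identically distributed. So the last one is strictly smaller than all the others with probability at most $1/(T+1)$. ∎

We now define $P^\uparrow$, which depends only on Steps 1 and 2. Let $U$ be $(r-K)$-admissible in the upper instance. Write $U=U_0\cup I$, where $U_0$ consists of upper vertices and $I$ of lower ones. If $I=\emptyset$, put $P^\uparrow_U=P_{U_0}$. Otherwise $I$ lies in one piece, with boundary $Q$, and we sample as follows:

- Draw a labeling from $P_{U_0\cup Q}$. Keep the labels of $U_0$, and let $\omega$ be the restriction to $Q$.
- Given this labeling, draw a sequence from $\Phi q^\omega_v$ for each $v\in I$, and pad it with empty sets to length $m$. If $I=\{u,v\}$, use a fixed coupling, depending only on $\omega$ and the edge, in which the sequences differ with probability $\Delta(\Phi q^\omega_u,\Phi q^\omega_v)$.

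These distributions are consistent. Omitting an upper vertex is consistent because $P$ is, and because the labels of $I$ depend on the rest only through $\omega$. Omitting one of two lower vertices is consistent because the coupling has the correct marginals. Omitting the only lower vertex leaves $P_{U_0}$.

Thus $P^\uparrow$ is a local solution of order $r-K$. The solutions in Step 4 also have order at least $r-K$, so every call receives a valid input.

### 5.2 Cost of the Rounding

**Claim 5.3.** *Steps 1–3 remove an edge $e$ with probability at most $72h^2x_e$.*

*Proof.* In Step 1, an edge between lower vertices is removed with probability at most $2x_e$, by (2) and Claim 4.3. Now let $e=gv$ with $g$ upper and $v$ lower. If their labels agree, then $g$ occurs in the head of $v$. The sampled head has distribution $p_v$, so $e$ is removed with probability at most $x_e$.

Fix the pieces. Given its $\omega$, a trial removes an edge inside the piece with probability at most $4x^\omega_e$, and an edge to the boundary with probability at most $2x^\omega_e$. By (1), Step 2 contributes at most $4Tx_e$.

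Fix also the trials. By (3) and (1), the threshold in Step 3 separates the ends of $e$ with probability at most $x_e/\eta$. By Markov's inequality, $\Pr[x^\omega_e\ge1/2]\le2x_e$.

The total is at most $(2+4T+1/\eta+2)x_e=(64h^2+4h+4)x_e\le72h^2x_e$. ∎

Let $x^\uparrow_e$ be the value of $e$ in the upper call, and $x^\downarrow_e$ its value in the lower call that contains it. Set either to zero if $e$ is not in such a call. The next claim is the main step of the paper.

**Claim 5.4.** $\mathbb E[x^\uparrow_e+x^\downarrow_e]\le(1+5\eta)\,x_e$.

*Proof.* Fix the outcomes of Steps 1 and 2. An edge outside $H'$ contributes nothing. An edge between upper vertices has $x^\uparrow_e=x_e$ and $x^\downarrow_e=0$.

Next let $e=gv$ be an edge of $H'$ with $g$ upper and $v$ lower. Again $x^\downarrow_e=0$. Let $B_\omega$ be the set of sequences of length $\tau(v)$ that do not begin with $\omega(g)$. The level of $g$ is at most $\tau(v)$, so $x^\omega_e=q^\omega_v(B_\omega)$. By property 2 of Claim 4.4,
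$$x^\uparrow_e=\mathbb E_\omega\big[(\Phi q^\omega_v)(B_\omega)\big]\le\kappa\,\mathbb E_\omega[x^\omega_e]=\kappa x_e.$$

Finally, let $e=uv$ be an edge of $H'$ inside a piece. Call $\omega$ *settled* if $f^\omega_u\le\eta$, $f^\omega_v\le\eta$ and $x^\omega_e<1/2$. For settled $\omega$, the distributions $q^\omega_u$ and $q^\omega_v$ have the same most likely value. Otherwise their distance would be at least $1-2\eta\ge1/2$, contradicting (3). Hence $\Phi q^\omega_u=\Phi q^\omega_v$ for settled $\omega$. For the other $\omega$ we use property 3 of Claim 4.4 together with (3), and obtain
$$x^\uparrow_e\le\kappa\,\mathbb E_\omega\big[x^\omega_e\,\mathbf 1\{\omega\text{ not settled}\}\big]. \tag{4}$$

Now consider Step 3. Passing to tails cannot increase the value of an edge. If $e$ survives with both ends outside $Z$, then the sampled $\omega$ is settled and $x^\downarrow_e\le x^\omega_e$. If $e$ survives with both ends in $Z$, then $x^\downarrow_e\le x_e$. The latter event has probability at most $\Pr[u\in Z]\le\mathbb E_\omega[f^\omega_u]/\eta$. Therefore
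$$\mathbb E_{\omega,\theta}[x^\downarrow_e]\le\mathbb E_\omega\big[x^\omega_e\,\mathbf 1\{\omega\text{ settled}\}\big]+\frac{x_e}{\eta}\,\mathbb E_\omega[f^\omega_u]. \tag{5}$$

Adding (4) and (5) and using (1),
$$\mathbb E_{\omega,\theta}[x^\uparrow_e+x^\downarrow_e]\le\kappa x_e+\frac{x_e}{\eta}\,\mathbb E_\omega[f^\omega_u].$$
This also holds when the trials removed $e$, since the left side is then zero. We may therefore average over all outcomes of the trials. Claim 5.2 gives the bound $(\kappa+\eta)x_e\le(1+5\eta)x_e$. ∎

**Proposition 5.5.** *Given a local solution of order $2+hK$ on the layered graph $G$, roundLayers always returns a $t$-thin set $F$, and $\Pr[e\in F]\le260h^3x_e$ for every edge $e$.*

*Proof.* We prove thinness by induction on the depth. At depth 1, all vertices of a remaining component have the same label. This label is one set of size at most $t$, and it contains every level-1 vertex of the component.

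At depth $2m$, the upper call enforces the condition for each $j\le m$. For $j>m$, the graph $H_j$ has only lower vertices. After Steps 1–3, each of its components lies in one of the sets $Z$ or $C\setminus Z$, and the corresponding lower call enforces the condition.

For the cost, put $\alpha_0=2$ and
$$\alpha_i=72h^2+(1+5\eta)\,\alpha_{i-1}.$$
At depth $2^i$, an edge is returned with probability at most $\alpha_ix_e$. For $i=0$ this is Claim 4.3. For $i>0$, condition on Steps 1–3. By induction, the calls return $e$ with probability at most $\alpha_{i-1}(x^\uparrow_e+x^\downarrow_e)$. Claims 5.3 and 5.4 then give the bound. Finally,
$$\alpha_h\le(1+5\eta)^h(2+72h^3)\le e^{5/4}\cdot74h^3\le260h^3.\qquad∎$$

## 6 Building the Junction Tree

### 6.1 Returning to Treewidth $k$

Removing a thin set leaves treewidth below $tD$. On such a graph we can solve the edge removal problem exactly.

We use the algorithm of Bodlaender and Kloks [1996], viewed as a nondeterministic tree automaton as in Korhonen et al. [2023]. Its input is a graph, a JT of width $b$ in the standard binary ("nice") form, and $k\le b$. The automaton has $2^{O(kb^2)}$ states per node. Its transitions at a node depend only on the subgraphs induced by the cliques of that node and its children, and can be listed in time $2^{b^{O(1)}}$. It has an accepting run exactly when the graph has treewidth at most $k$. In that case a $k$-JT can be constructed in time $2^{b^{O(1)}}n^{O(1)}$.

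**Claim 6.1.** *Given a spanning subgraph $H$ of $G$ with a JT of width $b$, one can find in time $2^{b^{O(1)}}n^{O(1)}$ a set $X\subseteq E(H)$ with $w(X)\le\mathrm{OPT}$, together with a $k$-JT of $H-X$.*

*Proof.* If $b\le k$, take $X=\emptyset$. Otherwise, note that the given JT is a JT of every spanning subgraph of $H$. Extend each state by the set of kept edges inside the clique, and require a node and its children to agree on their common edges.

The cliques containing both ends of an edge form a subtree. So extended accepting runs correspond to spanning subgraphs of $H$ together with accepting runs on them. Charge each removed edge at the highest clique containing its ends, and find a cheapest accepting run by dynamic programming. This gives an optimal $X$ for $H$. If $F^*$ is optimal for $G$, then $F^*\cap E(H)$ is feasible for $H$, so $w(X)\le\mathrm{OPT}$. ∎

Let $D=2^h$ be the smallest power of two with $D\ge2$ and $\beta^D>3n$. Then $h=O(\log(2+\log_\beta n))$. Set
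$$\alpha=260h^3,\qquad t=6\alpha D(k+1)^2\beta .$$

---

**Algorithm 2: learnJT$(G,w,k,\beta)$**

1. If $G$ has a $k$-JT, return it with $F=\emptyset$. This takes time $2^{O(k^3)}n$ (Bodlaender [1996]).
2. Set $F=E$, with a JT whose cliques are single vertices.
3. Repeat $\lceil\log_2w(E)\rceil$ times:
   - Compute a layering from $F$ by Proposition 3.4.
   - Solve the LP of order $2+hK$, and let $F'$ be the output of roundLayers on its solution.
   - Apply Claims 3.2 and 6.1 to $G-F'$, obtaining $X$ and a $k$-JT. Set $F=F'\cup X$.
4. Return $F$ and its $k$-JT.

---

**Proposition 6.2.** *learnJT returns a $k$-JT of $G-F$, and $\mathbb E[w(F)]\le(2\alpha+3)\,\mathrm{OPT}$.*

*Proof.* Step 1 handles $\mathrm{OPT}=0$. Otherwise $\mathrm{OPT}\ge1$, and $F$ is always feasible and nonempty. Suppose that a round starts with weight $W$. By Proposition 3.4 and the choice of $t$, the LP optimum is at most $\mathrm{OPT}+W/(2\alpha)$. By Proposition 5.5 and Claim 6.1, the round ends with expected weight at most
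$$\alpha\Big(\mathrm{OPT}+\frac W{2\alpha}\Big)+\mathrm{OPT}=(\alpha+1)\,\mathrm{OPT}+\frac W2.$$
After $\lceil\log_2w(E)\rceil$ rounds, the expected weight is at most $2(\alpha+1)\mathrm{OPT}+1\le(2\alpha+3)\mathrm{OPT}$. ∎

### 6.2 Running Time

**Claim 6.3.** *learnJT has expected running time $2^{(\beta k\log n)^{O(1)}}$.*

*Proof.* The number of rounds is polynomial in the input length. The quantities $t$, $K$ and $r=2+hK$ are all $(\beta k\log n)^{O(1)}$. A vertex has at most $(n+1)^K$ labels, so the LP has $N=(n+1)^{O(rK)}$ variables and constraints.

Each vertex of an instance enters at most two recursive calls, so there are $O(nD)$ nonempty calls. Each call performs $N^{O(1)}$ arithmetic and sampling operations in expectation. Conditioning, sharpening, coupling and marginalizing multiply bit lengths by at most $N^{O(1)}$ per level of recursion, and hence by $N^{O(h)}$ overall.

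A random threshold matters only through its position among finitely many rational numbers. So all sampling can be done exactly in expected polynomial time. Finally, Claim 6.1 is applied with $b<K$. ∎

Proposition 6.2 and Claim 6.3 prove Theorem 2.3.

## 7 Relation to prior work

For $k=1$, a maximum-weight spanning forest is optimal (Chow and Liu [1968]). For larger $k$, Karger and Srebro [2001] approximate the weight that a model keeps. Such a guarantee does not bound the relative error in the weight it loses. Our objective comes from Shahaf et al. [2009], whose algorithm is polynomial in both $n$ and $k$ but has no bound on the total loss.

The closest result is that of Bansal et al. [2017], stated for unit weights. In polynomial time, they remove $O(\log n\log\log n)\cdot\mathrm{OPT}$ edges and leave treewidth $O(k\log k)$. Combined with Claim 6.1, this gives treewidth $k$ with the same factor in time $2^{k^{O(1)}}n^{O(1)}$. To our knowledge, no smaller factor independent of $k$ was known, even in quasi-polynomial time for $k=\Theta(\log n)$. Theorem 2.3 improves the factor exponentially, at the price of a larger running time.

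For fixed $k$, Włodarczyk [2025] gives a polynomial-time constant-factor approximation for weighted vertex deletion. It covers edge removal by subdividing the edges. His factor is at least doubly exponential in $k$, so it is asymptotically better than ours for constant $k$, and worse already for $k=\Omega(\log\log n)$. Gupta et al. [2019] obtain $O(\log k)$ for unweighted vertex deletion. They also obtain $3+\varepsilon$ for unweighted edge deletion, in time exponential in the maximum degree. Mutual-information graphs, however, are weighted and typically complete.

Several of our ingredients have earlier sources. From Gupta et al. we take the scheme of repeatedly improving a feasible solution by separating a vertex subset. The depth-one case of our layered problem is their Subset Edge Separator problem, which they also relate to the labeling algorithm of Kleinberg and Tardos [2002]. Conditioning a Sherali–Adams solution on a small separator is the basis of the rounding of Chlamtáč et al. [2010]. Conditioning separately in the branches of a recursion appears in the scheduling algorithm of Levey and Rothvoss [2016]. The new steps are the layering of Proposition 3.4 and the nearly lossless division of the LP value in Claim 5.4.

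## 8 Conclusions and Future Work

We have shown that a junction tree of treewidth $k$ can be learned while losing only $O((\log\log n)^3)$ times the least possible edge weight. The algorithm is quasi-polynomial for every polylogarithmic $k$. It uses nothing about the weights beyond nonnegativity, so it applies equally to the conditional mutual information used for conditional random fields.

The result is theoretical: the linear program is far too large for practice, and its size is not polynomial even for fixed $k$. We do not know whether the same factor is achievable in time $2^{k^{O(1)}}n^{O(1)}$, or whether quasi-polynomial time suffices for an absolute constant.
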